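\documentclass[10pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\bv}{\mathbf{v}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\defeq}{\triangleq}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{assump}{Assumptions}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Convergence Proof for Online Nonnegative Matrix Factorization with General Divergences}
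\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Zhao, Tan and Xu on online nonnegative matrix factorization states that the dictionaries produced by their algorithm approach the critical points of the expected loss with probability one. We give a short, self-contained proof. It follows a single scalar, the gap between the expected loss and its Moreau envelope. A telescoping sum shows that the gap is summable against the step sizes. The square of the gap therefore has summable increments, and the gap tends to zero. The proof uses no differential equation, no martingale convergence theorem, no proximal map, and no gradient of the expected loss or of its envelope. It also covers the Tikhonov-regularized problem. For that problem the $\ell_1$ and $\ell_2$ losses need a rule for choosing the subgradient, and we show by an example that convergence can fail without it.
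\end{abstract}

\section{Introduction}
Nonnegative matrix factorization (NMF) approximates each data vector $\bv$ by a product $\bW\bh$ of a nonnegative dictionary and a nonnegative coefficient vector. The error is measured by a divergence $d(\bv\Vert\bW\bh)$, chosen to suit the noise or the outliers in the data. When the data arrive as a stream, the dictionary has to be updated one sample at a time, and the basic question is whether these updates lead to a critical point of the expected error.

\subsection{Prior Works}
Mairal, Bach, Ponce and Sapiro \cite{MBPS} answered this question for a majorization-minimization algorithm with the squared-$\ell_2$ loss. Zhao, Tan and Xu \cite{ZTX} proposed a stochastic projected subgradient algorithm for a much larger family of divergences. Their convergence theorem \cite[Theorem~1]{ZTX} is the subject of this paper. Their argument interpolates the iterates in continuous time, extracts limits by the Arzel\`a-Ascoli theorem, identifies a projected dynamical system and applies Lyapunov theory. The shortest later route that we know uses the gradient of the Moreau envelope \cite{DD,LM,AL}. We review it in Section~\ref{sec:related}.

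\subsection{Challenges and Main Contributions}
A proof has to deal with three obstacles. The loss is defined by an inner minimization. The projection biases the stochastic step, so the expected loss need not decrease on average. Finally, every limit point must be shown to be critical, whereas a descent estimate directly gives only one critical limit point. We make two contributions.
\begin{enumerate}
\item We prove the theorem of \cite{ZTX}, under its original assumptions and for all the divergences it covers, with one short calculation for each obstacle. We complete a square, telescope a sum and factor a difference of squares. The simplification comes from measuring criticality by the \emph{value} of the gap between the loss and its envelope. Unlike the gradient of the envelope, this gap is Lipschitz by inspection, and it is exactly the quantity that the descent estimate produces.
\item We treat the regularized problem that \cite{ZTX} suggests as a way to meet the assumptions, including the nonsmooth losses. Only the first of the three calculations changes.
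\end{enumerate}

\section{Notations and Overview of Divergences}
\subsection{Notations}
We keep the notation of \cite{ZTX}. The data dimension is $F$ and the latent dimension is $K$. The symbols $\ip{\cdot}{\cdot}$ and $\norm{\cdot}$ stand for the Euclidean inner product and norm, on matrices as well as vectors. The nearest-point projection onto $\calC$ is $\Pi_\calC$, and $\partial$ is the subdifferential of convex analysis. We write $\bbR_+=[0,\infty)$ and $\bbR_{++}=(0,\infty)$.

\subsection{Overview of Divergences}
The theorem concerns the class $\calD_2$ of \cite{ZTX}. Its members, defined on $\bbR_{++}^F\times\bbR_{++}^F$, are listed in Table~\ref{tab:div}. We need two of their properties.
\begin{itemize}
\item[(D1)] Each $d\in\calD_2$ is nonnegative, continuous, and convex in its second argument.
\item[(D2)] For the first five rows of the table, $\nabla_\by d(\bx\Vert\by)$ exists and is locally Lipschitz in $(\bx,\by)$. For the $\ell_2$ distance this holds wherever $\bx\neq\by$.
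\end{itemize}
Property (D2) holds because the formulas concerned are smooth, except for the Huber loss, whose gradient is $\by-\bx$ clipped entrywise to $[-\alpha,\alpha]$.

\begin{table}[h]
\centering
\caption{The class $\calD_2$}\label{tab:div}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|}\hline
Name & $d(\bx\Vert\by)$\\\hline
$\alpha$-divergence, $\alpha\notin\{0,1\}$ & $\frac{1}{\alpha(\alpha-1)}\sum_i\big(x_i^\alpha y_i^{1-\alpha}-\alpha x_i+(\alpha-1)y_i\big)$\\
Kullback-Leibler divergence & $\sum_i\big(x_i\log(x_i/y_i)-x_i+y_i\big)$\\
$\beta$-divergence, $1<\beta\le2$ & $\frac{1}{\beta(\beta-1)}\sum_i\big(x_i^\beta-y_i^\beta-\beta y_i^{\beta-1}(x_i-y_i)\big)$\\
Mahalanobis distance, $\mathbf{A}\succ0$ & $\frac12(\bx-\by)^T\mathbf{A}(\bx-\by)$\\
Huber loss, $\alpha>0$ & $\sum_i\int_0^{|x_i-y_i|}\min\{u,\alpha\}\,\mathrm{d}u$\\\hline
$\ell_1$ distance & $\sum_i|x_i-y_i|$\\
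$\ell_2$ distance & $\norm{\bx-\by}$\\\hline
\end{tabular}
\end{table}

\section{Related Works}\label{sec:related}
\subsection{Stochastic Subgradient Methods for Weakly Convex Functions}
A function $f$ is $\rho$-weakly convex if $f+\frac\rho2\norm{\cdot}^2$ is convex. Duchi and Ruan \cite{DR} studied stochastic methods for such functions in continuous time. They obtain criticality of all limit points under a Sard-type condition on the critical values.

Davis and Drusvyatskiy \cite{DD} introduced the Moreau envelope as a potential for these methods and bounded its gradient at a randomly chosen iterate. Li and Milzarek \cite{LM} strengthened this to almost sure convergence of the gradient to zero. They combine the estimate of \cite{DD} with Lipschitz continuity of the envelope gradient, martingale convergence theorems, and an analysis of crossings between two levels. Alacaoglu and Lyu \cite[Theorem~3.1]{AL} proved almost sure convergence with dependent data, for smooth objectives with unbiased Lipschitz stochastic gradients, and applied it to online dictionary learning. These three papers are the closest to ours.

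\subsection{Ideas Used in This Paper}
The potential and the one-step calculation in Lemma~\ref{lem:gap} are due to Davis and Drusvyatskiy \cite[proof of Theorem~2.1]{DD}. They take the envelope parameter strictly above $\rho$ in order to pass to the gradient. We take it equal to $\rho$ and omit that passage. Fatkhullin and He \cite{FH} also use the difference between an objective and its envelope, in deriving rates for relatively smooth problems.

The fact about real sequences at the end of Lemma~\ref{lem:gap} is known; see Alber, Iusem and Solodov \cite{AIS}. We prove it by summing the increments of a square, a device that Bottou \cite{Bottou} applied to the gradient norm in smooth unconstrained problems. Lemmas~\ref{lem:lower} and~\ref{lem:lower_reg} are perturbation estimates of a standard type \cite{BS}, and we prove them directly.

\section{Problem Formulation}
Fix $0<\epsilon<1$ and $0<\epsilon'<U$.\footnote{The degenerate case $\epsilon'=U$ is covered too. Then $\calH$ is a point, and \eqref{eq:lower} below follows from the subgradient inequality for any $\rho>0$.} The constraint sets are
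\[
\calC\defeq\Big\{\bW\in[0,1]^{F\times K}\;\Big|\;\sum_j w_{ij}\ge\epsilon\text{ for all }i\Big\},\qquad \calH\defeq[\epsilon',U]^K.
\]
Both are compact and convex, and all entries of $\bW\bh$ are at least $\epsilon\epsilon'$ on $\calC\times\calH$. Given a data distribution $\bbP$, the problem is
\begin{equation}\label{eq:problem}
\min_{\bW\in\calC}\Big[f(\bW)\defeq\bbE_{\bv\sim\bbP}\,\ell(\bv,\bW)\Big],
\end{equation}
where
\begin{equation}\label{eq:inner}
\ell(\bv,\bW)\defeq\min_{\bh\in\calH}\Big[d(\bv\Vert\bW\bh)+\frac\lambda2\norm{\bh}^2\Big].
\end{equation}
The formulation of \cite{ZTX} is the case $\lambda=0$. The case $\lambda>0$ is its Tikhonov regularization.

\section{Algorithm}
\subsection{Definitions}
\begin{definition}
A dictionary $\bW\in\calC$ is a \emph{critical point} of \eqref{eq:problem} if, for every $\bX\in\calC$, the directional derivative
\[
f'(\bW;\bX-\bW)\defeq\lim_{s\downarrow0}\frac{f(\bW+s(\bX-\bW))-f(\bW)}{s}
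\]
exists and is nonnegative.
\end{definition}
As in \cite{ZTX}, subgradients of $\bW\mapsto d(\bv\Vert\bW\bh)$ do not include normals to $\calC$. By the chain rule for linear maps, they are the matrices $\bz\bh^T$ with $\bz\in\partial d(\bv\Vert\cdot)(\bW\bh)$.

\subsection{The Iteration}
The algorithm of \cite{ZTX} takes any $\bW_0\in\calC$ and deterministic step sizes $\eta_t>0$ with
\begin{equation}\label{eq:steps}
\sum_{t\ge1}\eta_t=\infty,\qquad\sum_{t\ge1}\eta_t^2<\infty.
\end{equation}
At time $t=1,2,\dots$ it performs three steps.
\begin{enumerate}
\item Receive $\bv_t\sim\bbP$, independent of the past.
\item Let $\bh_t$ be a minimizer in \eqref{eq:inner} at $(\bv_t,\bW_{t-1})$. (In \cite{ZTX} it is a critical point of that problem, which is the same thing by convexity.)
\item Choose any $\bz_t\in\partial d(\bv_t\Vert\cdot)(\bW_{t-1}\bh_t)$ and set
\[
\bG_t\defeq\bz_t\bh_t^T,\qquad \bW_t\defeq\Pi_\calC(\bW_{t-1}-\eta_t\bG_t).
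\]
\end{enumerate}
The choices are understood to be measurable.

When $\lambda>0$, and only then, we also require that $\bz_t$ certify the optimality of $\bh_t$:
\begin{equation}\label{eq:rule}
\ip{\bW_{t-1}^T\bz_t+\lambda\bh_t}{\bh'-\bh_t}\ge0\quad\text{for all }\bh'\in\calH.
\end{equation}
The first-order optimality condition for the convex problem \eqref{eq:inner} says precisely that such a subgradient exists \cite[Theorems~23.8, 23.9 and~27.4]{Rock}. For a differentiable divergence, \eqref{eq:rule} is therefore automatic. It restricts the algorithm only for the regularized $\ell_1$ and $\ell_2$ losses.

\section{Main Convergence Theorem}
The hypotheses of \cite{ZTX} are the following.
\begin{assump}\quad
\begin{enumerate}
\item The distribution $\bbP$ has compact support $\calV\subseteq\bbR_{++}^F$.
\item There is $m>0$ such that $\bh\mapsto d(\bv\Vert\bW\bh)$ is $m$-strongly convex on $\calH$ whenever $(\bv,\bW)\in\calV\times\calC$.
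\end{enumerate}
\end{assump}

\begin{remark}
Read literally, Assumption~2 is very restrictive. Since $\calC$ contains a matrix of rank one, it fails for $K\ge2$. The authors of \cite{ZTX} propose to enforce it by adding a Tikhonov term, which they leave out of their analysis. We therefore treat both readings. Neither proof relies on $K=1$. Both work for any compact convex sets $\calC$ and $\calH$ on which $\bW\bh$ is entrywise positive.
\end{remark}

\begin{theorem}[{\cite[Theorem~1]{ZTX}}]\label{thm:main}
Let $d\in\calD_2$ and $\lambda=0$, and let Assumptions~1 and~2 hold. Then, with probability one, the distance from $\bW_t$ to the set of critical points of \eqref{eq:problem} tends to zero.
\end{theorem}

\begin{theorem}[Regularized form]\label{thm:reg}
Let $d\in\calD_2$ and $\lambda>0$, and let the subgradients satisfy \eqref{eq:rule}. Then the same conclusion holds under Assumption~1 alone.
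\end{theorem}

\begin{remark}
Theorem~\ref{thm:reg} is false for the $\ell_1$ and $\ell_2$ losses if \eqref{eq:rule} is dropped. See Section~\ref{sec:disc}.
\end{remark}

\section{Convergence Analysis}
We first establish one inequality for the loss of a single sample. Two key lemmas then show that a gap function tends to zero along the iterates and that its zeros are critical.

\subsection{Notations and Concepts}
We write $\bbE_{t-1}$ for conditional expectation given the history up to time $t-1$. A matrix $\bG$ is \emph{admissible} at $(\bv,\bW)\in\calV\times\calC$ if the algorithm may choose $\bG_t=\bG$ when $(\bv_t,\bW_{t-1})=(\bv,\bW)$. Every pair has an admissible matrix.

The vectors $\bz\in\partial d(\bv\Vert\cdot)(\bW\bh)$ are bounded in norm by a constant $B>0$ on $\calV\times\calC\times\calH$. For the $\ell_1$ and $\ell_2$ distances one can take $B=\sqrt F$. For the other divergences the bound follows from (D2) and compactness. With $M\defeq BU\sqrt K$ we get
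\begin{equation}\label{eq:bounded}
\norm{\bG_t}\le M,\qquad\norm{\bW_t-\bW_{t-1}}\le M\eta_t,
\end{equation}
because $\Pi_\calC$ is nonexpansive. Each function $\bW\mapsto d(\bv\Vert\bW\bh)$ is $M$-Lipschitz on $\calC$. Minima and averages preserve this property, so $f$ is $M$-Lipschitz. Also, $\ell$ is nonnegative and continuous by (D1) and compactness.

\subsection{Preliminary Lemmas}
Theorem~\ref{thm:main} uses only the first of the next two lemmas, and Theorem~\ref{thm:reg} only the second.

\begin{lemma}\label{lem:lower}
In the setting of Theorem~\ref{thm:main}, there is $\rho>0$ such that
\begin{equation}\label{eq:lower}
\ell(\bv,\bX)\ge\ell(\bv,\bW)+\ip{\bG}{\bX-\bW}-\frac\rho2\norm{\bX-\bW}^2
\end{equation}
for all $\bv\in\calV$, all $\bW,\bX\in\calC$ and all $\bG$ admissible at $(\bv,\bW)$.
\end{lemma}
\begin{proof}
A strongly convex function is not affine on any nondegenerate segment. Assumption~2 thus excludes the $\ell_1$ distance, which is piecewise affine in $\bh$. For the $\ell_2$ distance it excludes $\bv=\bW\bh_0$ with $(\bv,\bW,\bh_0)\in\calV\times\calC\times\calH$, since $\norm{\bW(\bh-\bh_0)}$ is affine on segments starting at $\bh_0$. By (D2), the gradient $\Gamma(\bv,\bW,\bh)\defeq\nabla_\bW d(\bv\Vert\bW\bh)$ therefore exists and is locally Lipschitz on the compact set $\calV\times\calC\times\calH$. Hence it is $L$-Lipschitz there for some $L>0$.

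Let $\bh$ be the minimizer in \eqref{eq:inner} at $(\bv,\bW)$, so that $\bG=\Gamma(\bv,\bW,\bh)$. Take any $\bh'\in\calH$ and put $a=\norm{\bh'-\bh}$ and $b=\norm{\bX-\bW}$. Then
\begin{align*}
d(\bv\Vert\bX\bh')&\ge d(\bv\Vert\bW\bh')+\ip{\Gamma(\bv,\bW,\bh')}{\bX-\bW}\\
&\ge\ell(\bv,\bW)+\frac m2a^2+\ip{\bG}{\bX-\bW}-Lab.
\end{align*}
The first line is convexity in the dictionary. The second uses strong convexity at the minimizer $\bh$ and the Lipschitz bound on $\Gamma$. Since $\frac m2a^2-Lab\ge-\frac{L^2}{2m}b^2$, minimizing over $\bh'$ gives \eqref{eq:lower} with $\rho=L^2/m$.
\end{proof}

\begin{lemma}\label{lem:lower_reg}
In the setting of Theorem~\ref{thm:reg}, the conclusion of Lemma~\ref{lem:lower} holds with $\rho=B^2/\lambda$.
\end{lemma}
\begin{proof}
Let $\bG=\bz\bh^T$ be admissible at $(\bv,\bW)$, and let $\bh'$, $a$ and $b$ be as above. The subgradient inequality for $d(\bv\Vert\cdot)$ gives
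\begin{align*}
d(\bv\Vert\bX\bh')+\frac\lambda2\norm{\bh'}^2-\ell(\bv,\bW)
&\ge\ip{\bz}{\bX\bh'-\bW\bh}+\lambda\ip{\bh}{\bh'-\bh}+\frac\lambda2a^2\\
&=\ip{\bG}{\bX-\bW}+\ip{\bW^T\bz+\lambda\bh}{\bh'-\bh}\\
&\qquad+\ip{\bz}{(\bX-\bW)(\bh'-\bh)}+\frac\lambda2a^2.
\end{align*}
The second of the four terms is nonnegative by \eqref{eq:rule}. The last two add up to at least $\frac\lambda2a^2-Bab\ge-\frac{B^2}{2\lambda}b^2$. Now minimize over $\bh'$.
\end{proof}

\subsection{Key Lemmas}
With the constant $\rho$ of \eqref{eq:lower}, define the Moreau envelope $\varphi$ and the \emph{gap} $\Delta$ on $\calC$ by
\[
P(\bX,\bW)\defeq f(\bX)+\frac\rho2\norm{\bX-\bW}^2,\qquad
\varphi(\bW)\defeq\min_{\bX\in\calC}P(\bX,\bW),\qquad
\Delta\defeq f-\varphi.
\]
We have $\varphi\ge0$, and the choice $\bX=\bW$ shows that $\Delta\ge0$. Each $P(\bX,\cdot)$ is Lipschitz on $\calC$ with constant $\rho\operatorname{diam}\calC$, and hence so is $\varphi$. Thus $\Delta$ is Lipschitz.

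\begin{lemma}[The gap tends to zero]\label{lem:gap}
With probability one, $\delta_t\defeq\Delta(\bW_t)\to0$.
\end{lemma}
\begin{proof}
Fix $\bX\in\calC$. Nonexpansiveness of $\Pi_\calC$ gives $\norm{\bX-\bW_t}\le\norm{\bX-\bW_{t-1}+\eta_t\bG_t}$. Squaring and using \eqref{eq:bounded}, we obtain
\[
\varphi(\bW_t)\le P(\bX,\bW_t)\le P(\bX,\bW_{t-1})+\rho\eta_t\ip{\bG_t}{\bX-\bW_{t-1}}+\frac\rho2M^2\eta_t^2.
\]
Since $\bv_t$ is independent of the past, \eqref{eq:lower} gives $\bbE_{t-1}\ip{\bG_t}{\bX-\bW_{t-1}}\le P(\bX,\bW_{t-1})-f(\bW_{t-1})$. Hence
\[
\bbE_{t-1}\varphi(\bW_t)\le(1+\rho\eta_t)P(\bX,\bW_{t-1})-\rho\eta_tf(\bW_{t-1})+\frac\rho2M^2\eta_t^2.
\]
Almost surely this holds for all $\bX$ in a fixed countable dense subset of $\calC$. As $P$ is continuous, taking the infimum over that subset yields
\begin{equation}\label{eq:descent}
\bbE_{t-1}\varphi(\bW_t)\le\varphi(\bW_{t-1})-\rho\eta_t\delta_{t-1}+\frac\rho2M^2\eta_t^2.
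\end{equation}
Take expectations and sum over $t$. Since $\varphi$ and $\Delta$ are nonnegative,
\[
\bbE\sum_{t\ge1}\eta_t\delta_{t-1}\le\frac{\varphi(\bW_0)}\rho+\frac{M^2}2\sum_{t\ge1}\eta_t^2<\infty.
\]
So $\sum_t\eta_t\delta_{t-1}<\infty$ on almost every sample path. Fix such a path. By \eqref{eq:bounded} and the Lipschitz property of $\Delta$, there is a constant $c$ with $|\delta_t-\delta_{t-1}|\le c\eta_t$. Therefore
\begin{equation}\label{eq:square}
|\delta_t^2-\delta_{t-1}^2|=|\delta_t-\delta_{t-1}|\,(\delta_t+\delta_{t-1})\le2c\,\eta_t\delta_{t-1}+c^2\eta_t^2.
\end{equation}
The right side is summable, so $\delta_t^2$ converges. Its limit is zero, because $\sum_t\eta_t\delta_{t-1}<\infty$ while $\sum_t\eta_t=\infty$.
\end{proof}

\begin{lemma}[Zeros of the gap are critical]\label{lem:crit}
If $\bW\in\calC$ and $\Delta(\bW)=0$, then $\bW$ is a critical point of \eqref{eq:problem}.
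\end{lemma}
\begin{proof}
By \eqref{eq:lower}, the function $\ell(\bv,\cdot)+\frac\rho2\norm{\cdot}^2$ has a supporting affine function at every point of $\calC$, so it is convex. Its average $f+\frac\rho2\norm{\cdot}^2$ is then convex and Lipschitz on $\calC$. Hence $f'(\bW;\bX-\bW)$ exists for every $\bX\in\calC$.

If $\Delta(\bW)=0$, then $P(\cdot,\bW)\ge f(\bW)$ on $\calC$. In particular, for $0<s\le1$,
\[
f(\bW+s(\bX-\bW))-f(\bW)\ge-\frac\rho2s^2\norm{\bX-\bW}^2.
\]
Divide by $s$ and let $s\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:reg}]
By Lemma~\ref{lem:gap} and the continuity of $\Delta$, almost surely every limit point of $\{\bW_t\}$ is a zero of $\Delta$. By Lemma~\ref{lem:crit} it is critical. A sequence in the compact set $\calC$ approaches the set of its limit points, and the theorems follow.
\end{proof}

\subsection{Discussions}\label{sec:disc}
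\subsubsection{Comparison with earlier proofs}
To obtain Theorem~\ref{thm:main} from \cite{DD,LM} or \cite{AL}, one must first show that $\bG_t$ is an unbiased estimate of a (sub)gradient of $f$. In \cite{ZTX} this step uses the maximum theorem, Danskin's theorem and differentiation under the integral. One must also verify weak convexity or smoothness of $f$. Inequality \eqref{eq:lower} does the work of both steps, because only values of $\ell$ need to be averaged.

The argument of \cite{DD,LM} then needs uniqueness of the proximal point, the formula for the gradient of the envelope, and Lipschitz continuity of that gradient. None of these is used here, and the minimizer defining $\varphi$ need not be unique. Finally, the single line \eqref{eq:square} replaces the martingale convergence theorems and the crossing argument of \cite{LM}. This last saving uses the bound \eqref{eq:bounded}, which comes for free in online NMF. The results of \cite{LM} and \cite{AL} are more general in other directions, allowing unbounded noise and dependent data respectively.

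\subsubsection{Why the regularized nonsmooth losses need a selection rule}
Let $F=K=1$, so that the $\ell_1$ and $\ell_2$ distances both equal $|x-y|$. Take $v\equiv1$, $\lambda=1/8$, $\epsilon<1/2$ and $\calH\supseteq[1,2]$. For $w\in[1/2,1]$, the point $h=1/w$ minimizes $|1-wh|+\frac\lambda2h^2$. Indeed, the subgradient $z=-\lambda/w^2\in[-1,1]$ satisfies $wz+\lambda h=0$. Thus
\[
f(w)=\frac{\lambda}{2w^2}\quad\text{on }[1/2,1],
\]
and $w=1/2$ is not critical. However, the residual $1-wh$ vanishes, so without \eqref{eq:rule} the choice $z_t=0$ is allowed. Started at $w=1/2$, the algorithm may then stay there forever.

The treatment of these two losses in \cite[Lemma~S-1]{ZTX} rests on joint convexity of $d(\bv\Vert\bW\bh)$ in $(\bW,\bh)$. This property fails: $|1-wh|$ vanishes at $(1,1)$ and $(1/2,2)$ but not at their midpoint. Our proof does not use it.

\end{document}
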